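# Learning Nash Equilibria in Zero-Sum Markov Games Without a Common Clock: A Self-Stabilizing Algorithm Under Weak Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two players who learn a discounted zero-sum Markov game along one trajectory. Each observes only the states, her own actions and her own payoffs. Existing finite-time guarantees have the players start together from prescribed memories, and under weak reachability their exponent in $1/\epsilon$ can grow with the number of states. We remove both restrictions with a time-homogeneous rule that, in self-play with common parameters, recovers from arbitrary and unequal memories. The only assumption on the dynamics is a known bound $D$ on the diameter.

For a chosen exploration rate $q$, recovery takes $\tilde{\mathcal O}(\epsilon^{-2}q^{-2})$ steps, times a polynomial in $D$, the size of the game and the effective horizon. At each later time, the stored policies form an $\epsilon$-Nash equilibrium with high probability, and each player is using hers except with probability about $q$. For fixed small $q$, the exponent of $\epsilon$ is optimal. The rule also tracks games that change. Our main tool is an exploration scheme in which each player runs temporal-difference learning with unit cost and randomly redraws her action when an estimate passes a threshold.

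## 1. Introduction

Shapley (1953) showed that discounted zero-sum Markov games have stationary Nash equilibria. When the game is unknown, one would like independent players to find such an equilibrium by playing. The usual requirements are those of Bowling and Veloso (2001). A rule should be *convergent* in self-play, and it should be *rational*, meaning that it learns a best response to an opponent who settles down.

Several payoff-based algorithms now have finite-time guarantees of this kind (Wei et al., 2021; Cai et al., 2023; Chen et al., 2023; Zhang, 2026). Ouhamma and Kamgarpour (2024) identified two obstacles to applying them.

**Reachability challenge.** Most analyses require every policy pair to reach every state. Ouhamma and Kamgarpour need only one irreducible and aperiodic pair. Their algorithm, TBRVI, uses $\tilde{\mathcal O}(\epsilon^{-(24r_b+28)})$ samples, where $r_b$ is the first power at which the transition matrix of that pair is positive. This exponent can grow with the number of states. They also ask whether a finite diameter, the standard single-agent condition, is enough in games, where each player can block the other.

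**Coordination challenge.** Their objection to double-timescale methods is that the players must freeze their policies at the same moments. Yet TBRVI also restarts both players at the same moments. The single-loop methods of Cai et al. (2023) and Zhang (2026) rely on counters and value estimates built from a common start. None of these guarantees covers a player who joins late or loses her memory, or a game that changes without notice.

The two challenges interact. Under weak reachability, some states can be reached only through a long sequence of specific joint actions, which seems to call for more coordination. This leads to the following question.

*Can two players with arbitrary, unrelated memories reach an approximate Nash equilibrium in time polynomial in the size and the diameter of the game?*

Following Dijkstra (1974), we call recovery from arbitrary memories *self-stabilization*.

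**Contributions.** We answer positively for players who run the same rule with the same inputs, including bounds on the diameter and on the numbers of actions.

- We give a self-stabilizing, payoff-based algorithm with polynomial recovery time (Theorem 3.2). The players share no time origin, randomness or roles. For a fixed small exploration rate, the dependence on $\epsilon$ is optimal up to logarithms (Proposition 3.6).
- The algorithm tracks changing games of bounded diameter (Corollary 3.4). It is rational whenever the opponent's limiting policy leaves the diameter bounded (Corollary 3.5).
- The proof rests on three facts:
  - Two temporal-difference tables updated along the same trajectory differ by a vector of polynomially bounded total variation (Lemma 4.1).
  - Randomly redrawing actions according to these tables explores any game of bounded diameter (Theorem 4.2).
  - Data gathered while the players are out of step does no harm to a maximin planner (Lemma 4.3).

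## 2. Preliminaries

This section fixes the model and explains why local exploration is not enough.

**Notations.** We write $-i$ for the opponent of player $i$. The map $\mathrm{clip}_{[a,b]}$ is the projection onto $[a,b]$, and $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.1. Setting

A game $\mathcal M$ has a set $\mathcal S$ of $S$ states, action sets $\mathcal A^1,\mathcal A^2$ of size at most $A$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$ and may be random. Their means satisfy $\mathcal R^1+\mathcal R^2=0$.

At step $k$, the players observe $s_k$ and act simultaneously, using private randomness. Each then observes her reward and $s_{k+1}$. There are no resets. We write $\mathcal F_k$ for the history up to the start of step $k$, including $s_k$ and both players' memories.

Let $v^i_\pi$ be the discounted value of player $i$ under a stationary pair $\pi$, and let $v^i_*$ be her equilibrium value. We measure the Nash gap at the worst state:
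$$
\mathrm{NG}(\pi)=\max_{s}\sum_{i=1,2}\Big(\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\Big)\le\frac2{1-\gamma}.
$$

We also allow small departures from the model. The environment is *$\nu$-close* to $\mathcal M$ at step $k$ if, given $\mathcal F_k$ and the actions, the mean rewards are within $\nu$ of those of $\mathcal M$ and the law of $s_{k+1}$ is within $\nu$ of $P$ in $\ell_1$ norm. These departures may depend on the past.

### 2.2. Limiting assumptions in state-of-the-art

**Reachability through random mistakes.** Consider states $1,\dots,S$ in a line, with actions $a$ and $b$ for each player. The pair $(a,a)$ advances by one state, and $(b,b)$ advances with probability $1/2$. In every other event, and from state $S$, the game returns to state 1. Rewards vanish outside state $S$.

The players can reach any state in at most $S-1$ steps, and uniform play is irreducible and aperiodic. However, $r_b\ge S-1$. Moreover, TBRVI plays uniformly until it sees a nonzero reward, which takes at least $(8/3)^{S-1}$ steps in expectation.

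Giving both players a reward for reaching state $S$ leaves a further difficulty. If both play $b$, no unilateral change shortens the trip, and the trip takes at least $2^{S-1}$ steps in expectation. They must discover a joint change without seeing each other's actions.

**A common start.** Players who start together can enumerate joint actions on a schedule and imitate one central learner. Brafman and Tennenholtz (2003) use this idea in common-interest games. It depends on both players holding matching copies of the learner's memory, which we do not assume.

## 3. Algorithm and sample complexity

We first describe the rule and then state its guarantees.

### 3.1. Algorithm

We call the algorithm `ROAM` (Redraw On Alarms, then Maximin). For each state $s$, player $i$ stores:

- a *height* $h(s)\in[0,6D]$;
- a *threshold* $g(s)\in[h(s),6D+\theta]$;
- an *option* $\sigma(s)\in\mathcal A^i\cup\{\star\}$, where $\star$ means "play uniformly at random".

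She also stores a *mode*, either explore or exploit, and a log of her last $W$ transitions. The initial contents of this memory are arbitrary.

**Snapshots.** A *snapshot* of $s$ is a run of $n$ consecutive visits to $s$ in the log, at all of which the player was exploring with option $\star$. For each of her actions, it gives an empirical mean reward and an empirical next-state distribution. An action missing from the run gets reward zero and a self-loop.

In the *snapshot game*, she chooses an action at $s$ while an adversary chooses a snapshot of $s$. A state with no snapshot is absorbing with reward zero. Her *stored policy* $\pi^i$ is a stationary policy that is maximin in this game up to $\epsilon/4$ at every state. Value iteration computes it from the log in polynomial time.

---

**Algorithm 1** `ROAM`: one step of player $i$ in state $s$

1. In exploit mode, draw the action from $\pi^i(s)$. In explore mode, play the option $\sigma(s)$.
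2. Observe the reward and the next state $s'$. Log the transition, noting whether $\star$ was used. Keep the last $W$ entries and recompute $\pi^i$.
3. Set $h(s)\leftarrow h(s)+\lambda\,(1+h(s')-h(s))$.
4. For every state $x$, set $h(x)\leftarrow\mathrm{clip}_{[0,6D]}(h(x)-\kappa)$ and $g(x)\leftarrow g(x)-\kappa$.
5. For every $x$ with $h(x)>g(x)$, raise an *alarm*: set $g(x)\leftarrow h(x)+\theta$ and, with probability $1/2$, redraw $\sigma(x)$ uniformly from $\mathcal A^i\cup\{\star\}$.
6. With probability $1/T$, resample the mode: explore with probability $q$, and exploit otherwise.

---

No line refers to the current time. The *played policy* $\hat\pi^i_t$ is $\pi^i_t$ in exploit mode and $\sigma^i_t$ in explore mode.

Line 3 raises the region where the play spends its time. Line 5 discards options under which a height keeps rising, so the surviving joint options tend to lead downhill, toward neglected states. Heights play a similar role in real-time search (Korf, 1990) and in the push-relabel method (Goldberg and Tarjan, 1988). Switching actions upon dissatisfaction is the principle of aspiration learning (Karandikar et al., 1998). Planning against a set of observed opposing strategies appears in the double oracle method (McMahan et al., 2003).

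**Parameters.** The inputs are $S$, $A$, an integer $D\ge1$, $\gamma$, and $\epsilon,\delta,q\in(0,1]$. For an integer $L\ge1$, set
$$
\zeta=\frac{\epsilon(1-\gamma)^2}{24},\qquad K=1024(A+1)^2L,\qquad n=DL+\Big\lceil\frac{4A(S+L)}{\zeta^2}\Big\rceil, \tag{1}
$$
$$
\theta=\frac1{20K},\qquad\lambda=\frac{\theta}{7Dn},\qquad\kappa=\frac{\lambda}{8S},\qquad T=\frac{18D}{\kappa}=20160\,SD^2nK, \tag{2}
$$
$$
Q=2880\,S^2DK,\qquad W=2T\big\lceil512\,Q/q^2\big\rceil. \tag{3}
$$
We take the smallest $L$ with $15WS^2A^2e^{-L}\le\delta$. Since $W$ is polynomial in $L$, this $L$ is logarithmic in $S$, $A$, $D$, $1/(1-\gamma)$, $1/\epsilon$, $1/\delta$ and $1/q$. We have not optimized the constants.

### 3.2. Theoretical statement

**Assumption 3.1** (Diameter). For every state $u$, some deterministic stationary policy pair reaches $u$ from every state in expected time at most $D$.

This is the diameter condition of Auer et al. (2008), applied to joint actions. It holds for some finite $D$ exactly when some policy pair is irreducible. Aperiodicity and mixing play no role.

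**Theorem 3.2** (Self-stabilization). *Let $\mathcal M$ satisfy Assumption 3.1, and put $\nu=\min\{\zeta,1/(4D)\}$. Fix a time $t\ge W$, and condition on any state and any pair of memories at time $t-W$. Suppose that, during steps $t-W,\dots,t-1$, both players run `ROAM` with the same inputs and the environment is $\nu$-close to $\mathcal M$. Then*
$$
\mathbb P\big(\mathrm{NG}(\pi_t)>\epsilon\big)\le\delta,\qquad\mathbb P\big(\mathrm{NG}(\hat\pi_t)>\epsilon\big)\le\delta+2q.
$$
*The recovery time is*
$$
W=\tilde{\mathcal O}\left(\frac{S^3A^4D^3}{q^2}\Big(D+\frac{SA}{(1-\gamma)^4\epsilon^2}\Big)\right).
$$

The theorem assumes nothing about the game or the players before time $t-W$. It has three consequences.

**Corollary 3.3** (Sample complexity). *Consider self-play from arbitrary memories in a fixed game satisfying Assumption 3.1.*

1. *With $q=1$, the stored policies are an $\epsilon$-Nash equilibrium with probability at least $1-\delta$ after $\tilde{\mathcal O}(S^4A^5D^4(1-\gamma)^{-4}\epsilon^{-2})$ steps.*
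2. *With $q=\delta=\epsilon(1-\gamma)/6$, the played policies satisfy $\mathbb E[\mathrm{NG}(\hat\pi_t)]\le2\epsilon$ for all $t\ge W$, where $W=\tilde{\mathcal O}(S^4A^5D^4(1-\gamma)^{-6}\epsilon^{-4})$.*

**Corollary 3.4** (Tracking). *Consider self-play in a deterministic sequence of games $\mathcal M_t$ that differ only in rewards and transitions and all satisfy Assumption 3.1.*

1. *Suppose that the game changes, or a memory is overwritten, at only $m$ fixed times. Among the first $t$ steps, the expected number at which the played policies have gap above $\epsilon$ in the current game is at most $(m+1)W+(\delta+2q)t$.*
2. *Suppose that consecutive games are $\beta$-close, with $W\beta\le\nu$. Then the bounds of Theorem 3.2 hold for $\mathcal M_t$ at every $t\ge W$. With the other inputs fixed, this allows $\epsilon=\tilde{\mathcal O}(\beta^{1/3})$.*

**Corollary 3.5** (Rationality). *Let player $i$ run `ROAM` in a fixed game. Suppose that, during steps $t-W,\dots,t-1$, the opponent's mixed actions are within $\nu$ in $\ell_1$ of a stationary policy $y$. Suppose also that the MDP induced by $y$ has diameter at most $D$. Then $\pi^i_t$ is an $\epsilon$-best response to $y$ at every state with probability at least $1-\delta$, and so is $\hat\pi^i_t$ with probability at least $1-\delta-q$.*

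Some condition on $y$ is needed, since nobody can learn about a state that $y$ makes unreachable. Our last result limits the recovery time of every algorithm.

**Proposition 3.6** (Lower bound). *Let $\epsilon,\bar q\in(0,1/4]$. There are two games with two states and diameter 1 for which the following holds. Suppose that an algorithm, even a centralized one, plays an $\epsilon$-Nash equilibrium of either game with probability at least $1-\bar q$ whenever the last $W$ steps took place in that game. Then*
$$
W\ge\frac1{32\,\epsilon^2(\bar q+\epsilon)}.
$$

**Comparison with state-of-the-art.** Under weak reachability, the closest result is the $\tilde{\mathcal O}(\epsilon^{-(24r_b+28)})$ bound of Ouhamma and Kamgarpour (2024) for the expected gap of the played policies. Corollary 3.3 reduces the exponent to 4, with polynomial dependence on the diameter and no common start. In particular, a bounded diameter suffices in self-play.

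Under strong reachability, Cai et al. (2023) obtain any exponent above 9, and Zhang (2026) obtains 4. Their guarantees hold simultaneously over all rounds and need no knowledge of the hitting times. In those respects they are stronger than ours. For a single controller, Tarbouriech et al. (2021) collect samples efficiently under a diameter bound.

Among works that relax coordination, Sayin and Cetiner (2022) and Arslantas et al. (2023) allow unequal step sizes, which we do not. Their results are asymptotic and restrict the discount factor. Yongacoglu et al. (2023) allow unsynchronized phases in weakly acyclic games. Regret testing (Foster and Young, 2006) is a stationary payoff-based rule for repeated games, but it searches at random over a grid of mixed strategies. We know of no earlier polynomial bound on recovery from arbitrary memories in Markov games.

## 4. Proof sketch

The proof has two parts. Lines 3–5 make the players display every joint option at every state, and the snapshots taken during these displays determine a maximin policy. Full proofs are in the appendices.

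### 4.1. Exploration by heights

The players' heights start out unrelated, so they may disagree about which direction is downhill. Their total disagreement is bounded over the whole infinite run.

**Lemma 4.1** (Alignment). *Let two tables in $[0,6D]^{\mathcal S}$ be updated by lines 3–4 along the same arbitrary sequence of states, and let $\Delta_k$ be their difference. Then*
$$
\sum_{k\ge0}\|\Delta_{k+1}-\Delta_k\|_1\le36S^2D.
$$

We state the exploration result for $N$ players, with Assumption 3.1 read for joint policies of all $N$. A *window* is a stretch of $T$ consecutive steps. It is *quiet* if, for every $i$, the total $\ell_1$ variation of $h^i-h^1$ over the window is at most $\theta/4$. It is *complete* if:

- every state is visited at least $T/(504\,SD)$ times; and
- for every state and every joint option, the players hold that option during $n$ consecutive visits to that state.

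**Theorem 4.2** (Exploration). *Consider an $N$-player game satisfying Assumption 3.1, with at most $A$ actions per player. Let $K\ge(32(A+1))^NL$ and $n\ge\max\{2,DL\}$ be integers. Let all players run lines 3–5 with the parameters (2), from arbitrary memories.*

1. *Among any disjoint windows, at most $2880(N-1)S^2DK$ are not quiet.*
2. *Suppose that all players explore throughout a given window and that the environment is $1/(4D)$-close to the game. Then the window is quiet but not complete with probability at most $2TS^2(A+1)^Ne^{-L}$.*

To see why, add back the uniform decay of line 4, so that the heights rise on average. Fix a target $u$, and subtract from each height twice the expected time needed to reach $u$. At a state near the top of this corrected profile, the joint action that heads for $u$ makes the height fall in expectation. Every rise of a few multiples of $\theta$ gives the players a chance to draw that action. Hence no other state can rise far above $u$. The height of $u$ must then keep up with the highest one, which requires regular visits to $u$.

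### 4.2. From snapshots to equilibrium

A player cannot tell whether her opponent was exploring when she took a snapshot. The next lemma shows that she does not need to know.

**Lemma 4.3** (Snapshots). *In the setting of Theorem 3.2, the following holds with probability at least $1-8WSAe^{-L}$. Take any snapshot of a state $s$ held by either player $i$ at time $t$, and let $\bar y$ be the average of the opponent's mixed actions over its $n$ visits. Then, for every $a\in\mathcal A^i$,*
$$
|\hat r(a)-\mathcal R^i(s,a,\bar y)|\le3\zeta,\qquad\|\hat p(\cdot\mid a)-P(\cdot\mid s,a,\bar y)\|_1\le3\zeta.
$$

Every snapshot therefore describes something the opponent can do. One complete window supplies a snapshot for each of his pure actions. All other snapshots are close to mixtures of these, so they barely affect a worst-case value. It remains to wait until the players happen to explore together during a quiet window.

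## 5. Conclusion

Under a known diameter bound, two payoff-based learners with common parameters recover an approximate Nash equilibrium from arbitrary memories in polynomial time. They need no shared schedule, because the trajectory itself aligns their heights.

`ROAM` plans on stored data and holds its options for long periods. It removes the synchronization that motivates single-timescale algorithms, but it is not a smoothed best-response scheme. Two questions remain. The first is whether $q^{-2}$ can be improved toward the lower bound of Proposition 3.6. The second is whether the players can use substantially different values of $\lambda$, a case that Lemma 4.1 does not cover.

## References

Y. Arslantas, E. Yuceel, Y. Yalin, and M. O. Sayin. Convergence of heterogeneous learning dynamics in zero-sum stochastic games. arXiv:2311.00778, 2023.

P. Auer, T. Jaksch, and R. Ortner. Near-optimal regret bounds for reinforcement learning. *NeurIPS*, 2008.

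M. Bowling and M. Veloso. Rational and convergent learning in stochastic games. *IJCAI*, 2001.

R. I. Brafman and M. Tennenholtz. Learning to coordinate efficiently: A model-based approach. *Journal of Artificial Intelligence Research*, 19, 2003.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.

B. Chazelle. The total $s$-energy of a multiagent system. *SIAM Journal on Control and Optimization*, 49, 2011.

Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, and A. Wierman. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100, 2023.

E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 17, 1974.

D. P. Foster and H. P. Young. Regret testing: Learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 2006.

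D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *Journal of the ACM*, 35, 1988.

J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58, 2013.

R. Karandikar, D. Mookherjee, D. Ray, and F. Vega-Redondo. Evolving aspirations and cooperation. *Journal of Economic Theory*, 80, 1998.

R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42, 1990.

H. B. McMahan, G. J. Gordon, and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.

R. Ouhamma and M. Kamgarpour. Learning Nash equilibria in zero-sum Markov games: A single-timescale algorithm under weak reachability. *ICML Workshop on Foundations of Reinforcement Learning and Control*, 2024.

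M. O. Sayin and K. A. Cetiner. On the heterogeneity of independent learning dynamics in zero-sum stochastic games. *L4DC*, 2022.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

B. Yongacoglu, G. Arslan, and S. Yüksel. Asynchronous decentralized Q-learning: Two timescale analysis by persistence. Preprint, 2023.

Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.

## A. Notations

In the last three rows, time is counted from the start of a window.

| Symbol | Meaning |
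|---|---|
| $w_k(s)$ | the weight $1-\lambda\mathbb 1\{s=s_k\}$ |
| $H^i_k(s)$ | the shifted height $h^i_k(s)+\kappa k$ |
| $G^i_k(s)$ | the shifted threshold $g^i_k(s)+\kappa k$ |
| $Y^i_k(s)$ | the record $\max_{0\le j\le k}H^i_j(s)$ |

## B. Supporting lemmas

### B.1. Heights

**Proof of Lemma 4.1.** Bounds on the total movement of averaging systems appear in Chazelle (2011) and Hendrickx and Tsitsiklis (2013). Here the weights $w_k$ turn line 3 into an exact averaging step, which gives a polynomial bound.

Let $\mu_k$ be the measure on $\mathbb R$ that places mass $w_k(s)$ at $\Delta_k(s)$ for each $s$. Define
$$
\Psi(\mu)=\iint|x-y|\,d\mu(x)\,d\mu(y)+(2S+2)\int|x|\,d\mu(x).
$$
Then $0\le\Psi(\mu_k)\le12DS^2+6DS(2S+2)\le36S^2D$. We show that each of lines 3 and 4 decreases $\Psi$ by at least the $\ell_1$ distance through which it moves $\Delta$.

*Line 3.* If $s_{k+1}=s_k$, neither $\Delta$ nor the weights change. Otherwise, let $x=\Delta_k(s_k)$ and $y=\Delta_k(s_{k+1})$. The entry at $s_k$ becomes $(1-\lambda)x+\lambda y$, and its weight rises from $1-\lambda$ to $1$. The weight at $s_{k+1}$ falls from $1$ to $1-\lambda$.

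Thus a mass $1-\lambda$ at $x$ and a mass $\lambda$ at $y$ are merged at their barycenter. By convexity, this increases neither $\int|x|\,d\mu$ nor the interaction of these masses with the rest of the measure. Their interaction with each other, $2\lambda(1-\lambda)|x-y|$, disappears. Since $\lambda\le1/2$, this is at least the distance $\lambda|x-y|$ moved by $\Delta$.

*Line 4.* The same nondecreasing 1-Lipschitz map is applied to both tables. Each entry of $\Delta$ therefore moves toward zero without crossing it. If an entry of weight $w\ge1/2$ moves by $z$, the first term of $\Psi$ grows by at most $2Swz$ and the second falls by $(2S+2)wz$. The net decrease is at least $z$.

Summing over all steps proves the lemma. ∎

**Lemma B.1** (Ceiling). *Among any $D/\kappa+1$ consecutive steps, there is one after which some height equals $6D$.*

*Proof.* The sum $\sum_sw_k(s)h_k(s)$ lies in $[0,6SD]$. Line 3, together with the change of weights, raises it by $\lambda$ if $s_{k+1}\ne s_k$ and by $\lambda(1-\lambda)$ otherwise. If no entry is clipped from above, line 4 lowers it by at most $S\kappa=\lambda/8$. Since $\lambda\le1/8$, the net gain is then at least $3\lambda/4=6S\kappa$. This cannot happen $D/\kappa+1$ times in a row. ∎

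### B.2. Snapshots

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum has absolute value at least $x$ with probability at most $2\exp\big(-x^2/(2V+2bx/3)\big)$.

**Proof of Lemma 4.3.** At time $t$, each log consists exactly of steps $t-W,\dots,t-1$. Fix a player $i$, a state $s$, an action $a$ and a starting step in this period. Consider the first $n$ visits to $s$ from that step on at which she uses $\star$, stopping at time $t$ if there are fewer.

Let $\varphi_k$ be either her reward or $z(s_{k+1})$, for a fixed $z\in\{-1,1\}^{\mathcal S}$. Put $m_k=\mathbb E[\varphi_k\mid\mathcal F_k,a^i_k=a]$. At the selected visits her action is uniform, so
$$
|\mathcal A^i|\,\mathbb 1\{a^i_k=a\}\,\varphi_k-m_k
$$
is a martingale difference. It is bounded by $2A$ and has conditional variance at most $A$. The sum of these differences therefore exceeds $n\zeta$ in absolute value with probability at most $2e^{-n\zeta^2/(4A)}\le2e^{-S-L}$. There are at most $2WSA(2^S+1)\le4WSAe^S$ choices, which gives the stated probability.

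Suppose that none of these deviations occurs, and consider a snapshot. Let $n_a$ be the number of uses of $a$ in it, and put $\rho=|\mathcal A^i|n_a/n$. The choice $z\equiv1$ gives $|\rho-1|\le\zeta$, so $n_a>0$. Let $\hat m\in[-1,1]$ be the empirical mean of $\varphi$ over these uses. Then
$$
\Big|\hat m-\frac1n\sum_km_k\Big|\le|\hat m-\rho\hat m|+\Big|\rho\hat m-\frac1n\sum_km_k\Big|\le2\zeta.
$$
The two players' actions are independent given $\mathcal F_k$. Hence $\frac1n\sum_km_k$ is within $\nu\le\zeta$ of the mean of $\varphi$ under $(s,a,\bar y)$ in $\mathcal M$. This proves the reward bound. Maximizing over $z$ proves the transition bound. ∎

**Lemma B.2** (Planning). *Suppose that all snapshots of player $i$ satisfy the bounds of Lemma 4.3. Suppose also that, for every state and every pure action $b$ of the opponent, she has a snapshot with $\bar y=b$. Then her stored policy guarantees at least $v^i_*-\epsilon/2$ from every state against every opponent.*

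*Proof.* For a stationary policy $x$ of player $i$, the worst-case value $V_x$ is the fixed point of the $\gamma$-contraction
$$
(\mathcal B_xv)(s)=\min_b\sum_ax(a\mid s)\Big(\mathcal R^i(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)v(s')\Big).
$$
Her worst-case value $\hat V_x$ in the snapshot game is the fixed point of the analogous operator $\hat{\mathcal B}_x$, which minimizes over snapshots.

Let $\|v\|_\infty\le1/(1-\gamma)$. The payoff against a snapshot is within $3\zeta/(1-\gamma)$ of the true payoff against its $\bar y$. No mixed action gives a lower payoff than the worst pure action, and every pure action is represented. Hence
$$
\|\hat{\mathcal B}_xv-\mathcal B_xv\|_\infty\le\frac{3\zeta}{1-\gamma},\qquad\text{and so}\qquad\|\hat V_x-V_x\|_\infty\le\frac{3\zeta}{(1-\gamma)^2}=\frac\epsilon8.
$$
Let $x^*$ be a stationary equilibrium policy, so that $V_{x^*}=v^i_*$. Then
$$
V_{\pi^i}\ge\hat V_{\pi^i}-\frac\epsilon8\ge\hat V_{x^*}-\frac{3\epsilon}8\ge v^i_*-\frac\epsilon2.\qquad∎
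$$

## C. Sample complexity analysis

### C.1. Proof of Theorem 4.2

By Lemma 4.1, for each $i\ne1$, the variation of $h^i-h^1$ exceeds $\theta/4$ in at most $144S^2D/\theta=2880S^2DK$ disjoint windows. This proves part 1.

For part 2, count time from the start of the window. Put $\tau=6D/\kappa$, so that $T=3\tau$. We use the shifted variables of Appendix A and drop the superscript for player 1. Lines 3–4 become
$$
H_{k+1}(s)=\mathrm{clip}_{[\kappa(k+1),\,\kappa(k+1)+6D]}\Big(H_k(s)+\mathbb 1\{s_k=s\}\,\lambda\big(1+H_k(s_{k+1})-H_k(s)\big)\Big). \tag{4}
$$
We call $\kappa k$ the *floor* at time $k$. In one step, a shifted height rises by at most $7D\lambda=\theta/n\le\theta/2$. If it ends the step strictly above the floor, then it is at most the argument of the clip in (4).

**Step 1: alarms follow records.** The threshold $G^i(s)$ changes only at alarms. An alarm occurs at time $k$ when $H^i_k(s)>G^i_{k-1}(s)$, and it sets $G^i_k(s)=H^i_k(s)+\theta$. Thus $G^i(s)$ is nondecreasing, and
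$$
Y^i_k(s)\le G^i_k(s)\le\max\{G^i_0(s),\,Y^i_k(s)+\theta\}.
$$
For $k\ge\tau$ we have $Y^i_k(s)\ge6D\ge G^i_0(s)-\theta$, so $G^i_k(s)\le Y^i_k(s)+\theta$. Consequently, on any interval that starts at time $\tau$ or later:

- **(a)** If $Y^i(s)$ rises by more than $\theta$, then player $i$ has an alarm at $s$.
- **(b)** If $Y^i(s)$ rises by at most $5\theta$, then she has at most five alarms at $s$. Indeed, alarms occur only at strict records, and the heights at successive alarms differ by more than $\theta$.

As long as the window has been quiet, $H^i_k(s)-H_k(s)$ stays within $\theta/4$ of its initial value. So does $Y^i_k(s)-Y_k(s)$. This gives a third fact:

- **(c)** While the window is quiet, the rises of $Y^i(s)$ and $Y(s)$ over any interval differ by at most $\theta/2$.

**Step 2: trials.** A *trial* at $s$ starts at some time $a\ge\tau$. Its *midpoint* $m$ is the first time with $Y_m(s)\ge Y_a(s)+2\theta$. Its *end* $e$ is the first time with $Y_e(s)\ge Y_a(s)+4\theta$. At both times the height equals its record. Since records rise by at most $\theta/2$ per step,
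$$
Y_e(s)-Y_a(s)\le\tfrac92\theta,\qquad Y_e(s)-Y_m(s)\ge\theta. \tag{5}
$$
The trial *displays* a joint option $o$ if the players hold $o$ at $s$ at all times in $[m,e)$. Consecutive trials are obtained by starting each one at the end of the previous one.

Realize the randomness of line 5 as independent sequences, one for each player and state, with one term consumed at each alarm. Let $a$ be a stopping time. Consider the event that, for each player $i$, the next unused term at $s$ redraws her option to $o^i$ and the following four terms do not redraw. Given $\mathcal F_a$, this event has probability at least
$$
p=(32(A+1))^{-N}.
$$
Suppose that it occurs, that the trial ends within the window, and that the window is quiet up to that end. By (a) and (c), every player has an alarm in $(a,m]$. By (b), (c) and (5), every player has at most five alarms in $(a,e]$. So the trial displays $o$.

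Hence, given $\mathcal F_a$, the probability that the trial ends quietly without displaying $o$ is at most $1-p$. Whether this happened is known at time $e$. It therefore happens in $K$ consecutive trials with probability at most $(1-p)^K\le e^{-L}$. A union bound over starting times, states and options shows that the following event fails with probability at most $TS(A+1)^Ne^{-L}$.

> **Event $E_1$.** If $K$ consecutive trials at a state end while the window is still quiet, then every joint option is displayed by at least one of them.

**Step 3: transition noise.** For a target $u$, let $\sigma_u$ be the joint policy in Assumption 3.1. Let $f_u(s)\in[0,2D]$ be twice its expected time to reach $u$ from $s$, with $f_u(u)=0$. For $s\ne u$,
$$
\sum_{s'}P(s'\mid s,\sigma_u(s))f_u(s')=f_u(s)-2.
$$
An $\ell_1$ perturbation of size $1/(4D)$ changes this mean by at most $1/4$. So whenever $s_k=s\ne u$ and the players hold $\sigma_u(s)$,
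$$
\mathbb E[f_u(s_{k+1})\mid\mathcal F_k]\le f_u(s)-\tfrac74. \tag{6}
$$

Let $\xi^u_k=f_u(s_{k+1})-\mathbb E[f_u(s_{k+1})\mid\mathcal F_k]$. Given $\mathcal F_k$, it has mean zero and lies in an interval of length $2D$. Hoeffding's lemma gives $\mathbb E[\exp((\xi^u_k-\frac12)/D^2)\mid\mathcal F_k]\le1$. Moreover, $\theta/(\lambda D^2)=7n/D\ge L$. We apply the maximal inequality for nonnegative supermartingales to each $u$, $s$ and starting time. The following event then fails with probability at most $TS^2e^{-L}$.

> **Event $E_2$.** For all states $u,s$ and all $0\le j<j'\le T$,
> $$\lambda\sum_{k=j}^{j'-1}\mathbb 1\{s_k=s\}\big(\xi^u_k-\tfrac12\big)<\theta.$$

It remains to prove that a quiet window is complete on $E_1\cap E_2$. The rest of the argument is deterministic.

**Step 4: the records stay level.** We claim that
$$
Y_t(s)\le Y_t(u)+f_u(s)+\tfrac14\qquad\text{for all }s,u\text{ and all }t\in[2\tau,3\tau]. \tag{7}
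$$
Fix $u$ and $t$, and write $f=f_u$ and $B=Y_t(u)$. Note that $B\ge\kappa t\ge12D\ge\max_sY_\tau(s)$.

Suppose that (7) fails. Let $t^*\le t$ be the first time at which some state $s$ satisfies $H_{t^*}(s)>B+f(s)+\frac14$. Then $s\ne u$, and
$$
H_k(s')\le B+f(s')+\tfrac14\qquad\text{for all }s'\text{ and all }k<t^*. \tag{8}
$$

Let $a$ be the first time with $Y_a(s)\ge B+f(s)$. Since $f(s)>0$, we have $a>\tau$ and $Y_a(s)\le B+f(s)+\theta/2$. Also,
$$
\tfrac12\theta+\tfrac92K\theta\le5K\theta=\tfrac14.
$$
By (5), the $K$ consecutive trials at $s$ that begin at time $a$ therefore end by time $t^*$. By $E_1$, one of them displays $\sigma_u(s)$. Let $m$ and $e$ be its midpoint and end. Then $H_m(s)\ge B+f(s)+2\theta$.

Let $j$ be the last time in $[m,e)$ with $H_j(s)\le H_m(s)$. This choice has three consequences.

1. By (5), $H_e(s)-H_j(s)\ge\theta$.
2. For $k\in(j,e]$, we have $H_k(s)>H_m(s)>B\ge\kappa k$. So the height is strictly above the floor.
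3. For $k\in[j,e)$, we have $H_k(s)\ge H_m(s)-\theta/2\ge B+f(s)$.

At a visit $k\in[j,e)$ to $s$, the players hold $\sigma_u(s)$. By item 3, (8) and (6),
$$
1+H_k(s_{k+1})-H_k(s)\le\tfrac54+f(s_{k+1})-f(s)\le\xi^u_k-\tfrac12.
$$
Items 1 and 2, together with (4), now give
$$
\theta\le H_e(s)-H_j(s)\le\lambda\sum_{k=j}^{e-1}\mathbb 1\{s_k=s\}\big(\xi^u_k-\tfrac12\big).
$$
This contradicts $E_2$ and proves (7).

**Step 5: every state is visited.** Let $t\in[2\tau,3\tau]$. By Lemma B.1, some unshifted height equals $6D$ at a time in $[t-D/\kappa,t]$. Hence $\max_sY_t(s)\ge\kappa t+5D$. By (7), every state $u$ satisfies
$$
Y_t(u)\ge\kappa t+3D-\tfrac14\ge\kappa t+2D. \tag{9}
$$
During the last third of the window, every new record at $u$ is thus strictly above the floor. By (4), such a record can only be set by a visit to $u$, and each visit raises it by at most $\theta/n$.

We have $Y_{2\tau}(u)\le18D$, while (9) gives $Y_{3\tau}(u)\ge20D$. The number of visits to $u$ is therefore at least
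$$
\frac{2Dn}{\theta}=40DnK=\frac{T}{504\,SD}.
$$

Since $2D\ge5K\theta$, the $K$ consecutive trials at $u$ that begin at time $2\tau$ end within the window. By $E_1$, each joint option is displayed by one of them. Between the midpoint and the end of that trial, the record rises by at least $\theta$, which takes at least $n$ visits to $u$. These visits are consecutive, and the option is held at all of them. The window is therefore complete. ∎

### C.2. Proof of Theorem 3.2

Split the $W$ steps into $J=\lceil512Q/q^2\rceil$ pairs of consecutive windows. Call a pair *good* if the following holds for each player: she resamples her mode during the first window, her last resampling there gives explore, and she does not resample during the second window. Both players then explore throughout the second window.

For one player, this has probability at least $(1-e^{-1})\cdot q\cdot\frac14\ge q/8$. The events are independent across players and across pairs. The expected number of good pairs is therefore at least $Jq^2/64\ge8Q$. By the Chernoff bound, there are more than $Q$ good pairs, except with probability at most $e^{-Q}\le e^{-L}$.

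Condition on the coins of line 6. They are drawn independently of the other randomness, so Theorem 4.2 with $N=2$ applies to the second window of each good pair. Except with probability
$$
J\cdot2TS^2(A+1)^2e^{-L}\le4WS^2A^2e^{-L},
$$
every such window that is quiet is also complete. At most $Q$ of them are not quiet. Hence the logs contain a complete window in which both players were exploring.

In that window, consider a state, a player $i$ and an opposing action $b$. The joint option in which $i$ holds $\star$ and her opponent holds $b$ is used at $n$ consecutive visits. So player $i$ has a snapshot with $\bar y=b$. On the event of Lemma 4.3, Lemma B.2 applies to both players. Writing $V^i$ for the worst-case value of player $i$, the zero-sum property gives
$$
\mathrm{NG}(\pi_t)=\max_s\sum_{i=1,2}\big(v^i_*(s)-V^i_{\pi^i_t}(s)\big)\le\epsilon.
$$

Finally, a player fails to resample her mode during all $W$ steps with probability at most $e^{-W/T}\le e^{-L}$. She is therefore exploring at time $t$ with probability at most $q+e^{-L}$. Apart from the two terms $q$, the failure probabilities sum to at most
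$$
(3+4WS^2A^2+8WSA)\,e^{-L}\le15WS^2A^2e^{-L}\le\delta.
$$
This proves both probability bounds. Equations (1)–(3) give $W=\mathcal O(S^3D^3K^2n/q^2)$, which is the stated recovery time. ∎

## D. Proof of corollaries

**Corollary 3.3.** Part 1 is Theorem 3.2 with $q=1$. For part 2, the gap never exceeds $2/(1-\gamma)$, so
$$
\mathbb E[\mathrm{NG}(\hat\pi_t)]\le\epsilon+\frac{2(\delta+2q)}{1-\gamma}=2\epsilon.\qquad∎
$$

**Corollary 3.4.** For part 1, discard the $W$ steps that follow the start and each of the $m$ changes. Theorem 3.2 applies at every remaining step.

For part 2, the environment is $W\beta$-close to $\mathcal M_t$ during the $W$ steps before $t$, so Theorem 3.2 applies to $\mathcal M_t$. With the other inputs fixed and $\epsilon$ small, $W=\tilde{\mathcal O}(\epsilon^{-2})$ and $\nu$ is proportional to $\epsilon$. The condition $W\beta\le\nu$ is then met by some $\epsilon=\tilde{\mathcal O}(\beta^{1/3})$. ∎

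**Corollary 3.5.** Treat the opponent as part of the environment. This environment is $\nu$-close to the MDP induced by $y$, which we view as a zero-sum game in which the opponent has one action. Theorem 4.2 applies with $N=1$, and every window is quiet.

The argument of Appendix C.2 then yields a snapshot of every state, and the proof of Lemma 4.3 applies unchanged. By Lemma B.2, the stored policy is $\epsilon/2$-optimal in the MDP. The failure probabilities are no larger than before, and only one player's mode contributes a term $q$. ∎

## E. Proof of the lower bound

We prove Proposition 3.6. Let $\gamma=1/2$, and give player 2 a single action. There are two states.

- In state 0, the action *stay* pays 1 and remains there. The action *go* pays 0 and moves to state 1.
- In state 1, the actions $+$ and $-$ both return to state 0 and pay a random reward in $\{-1,1\}$. Their means are $2\epsilon$ and $-2\epsilon$ in the game $\mathcal M_+$. They are swapped in $\mathcal M_-$.

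Both games have diameter 1, and $v_*(0)=2$ and $v_*(1)=1+2\epsilon$. The action *go* loses $3/2-\epsilon\ge1$ relative to the optimal value, and the wrong action in state 1 loses $4\epsilon$. A policy with gap at most $\epsilon$ therefore plays *go* with probability at most $\epsilon$, and plays the wrong action in state 1 with probability at most $1/4$.

Let $\mathbb P$ be the law of the run up to time $2W+1$ when the game is always $\mathcal M_+$. Let $\mathbb P'$ be its law when the game becomes $\mathcal M_-$ at step $W+1$. For $k\ge W$, the assumed guarantee gives $\mathbb P(s_{k+1}=1)\le\bar q+\epsilon$.

Only the rewards in state 1 differ between the two games. Each such reward contributes divergence $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. By the chain rule,
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le16\epsilon^2\,W(\bar q+\epsilon).
$$

Consider the event that the policy played at time $2W+1$ gives probability more than $1/2$ to the action $+$. It has probability at least $1-\bar q$ under $\mathbb P$ and at most $\bar q$ under $\mathbb P'$. Pinsker's inequality gives
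$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge2(1-2\bar q)^2\ge\tfrac12.
$$
Combining the two bounds yields $W\ge1/(32\epsilon^2(\bar q+\epsilon))$. ∎
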